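# The Sample Complexity of Ranking by Entropy, from Majorized to Arbitrary Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy estimates are often used only to order distributions, as when comparing ecological communities or flagging unreliable language model answers. Estimating entropy to fixed accuracy on $k$ labels takes order $k/\log k$ samples. We determine how many samples it takes to decide which of two distributions has the larger entropy. The answer depends on the entropy gap $\varepsilon$ and on a "crossing" $\theta$, which measures how far the pair is from being ordered by majorization. For $k$ above and $\varepsilon$ below universal constants, and every $\theta\ge0$, the minimax sample size is, up to constant factors,
$$n_0+\frac{n_1}{\log(2+n_1/n_0)}+\frac{\log^2k}{\varepsilon^2},\qquad n_0=\min\Big\{\frac{k^{2/3}}{\varepsilon^{4/3}},\frac{k^{3/4}}{\varepsilon}\Big\},\quad n_1=\frac{k\min(\theta,\varepsilon)}{\varepsilon^2}.$$
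At a fixed small gap, majorized pairs need only order $k^{2/3}$ samples, and the number of distinct labels plus a multiple of the plugin entropy achieves this. Allowing any fixed positive crossing restores the order $k/\log k$. One randomized score, computed from each sample separately without knowledge of $\varepsilon$ or $\theta$, attains the whole rate.

## 1 Introduction

Which of two random variables is more uncertain? Must one measure both entropies to find out? In many applications only the order is used. Ecologists rank communities by diversity (Patil & Taillie, 1982; Lande et al., 2000). Semantic entropy, an uncertainty score for large language models (LLMs), is evaluated by the area under the ROC curve (AUROC), which depends only on how prompts are ordered (Farquhar et al., 2024).

The experiments of McCabe & Huang (2026) suggest that ranking deserves its own theory. Their estimator SENECA lowers small-sample estimation error in simulations. Yet when it is used to flag incorrect LLM answers, it and four other entropy estimators have aggregated AUROCs within about $0.00055$ of one another, and the highest AUROC belongs to a support size estimator. The authors note that this task tests ranking, which need not track estimation accuracy.

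Existing theory does not separate the two tasks. The hard instances for estimation are indistinguishable distributions with different entropies (Valiant & Valiant, 2017), so they are also hard to rank. We show that such instances must be pairs on which different measures of uncertainty disagree, and that the amount of disagreement governs the cost of ranking.

**Our contributions.**

1. For pairs ordered by majorization, we show that **a simple score ranks correctly with $O(k^{2/3})$ samples** at any fixed entropy gap (Theorem 1). The score has no tuning parameters.
2. We construct **one randomized score that adapts to every gap $\varepsilon\le1$ and every crossing** (Theorem 2). It uses a bound $k$ on the number of labels, which can be dropped when $\varepsilon\ge k^{-1/4}$.
3. We prove a **lower bound that matches up to constants**, for large $k$ and small $\varepsilon$, against all rules that see both samples (Theorem 3).
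4. We show that **majorization cannot be weakened to non-crossing species accumulation curves**. Under that assumption, for every $\gamma\in(0,1)$, some fixed gap requires more than $k^{1-\gamma}$ samples when $k$ is large (Proposition 1).

## 2 Background

Let $\mathcal P_k$ be the set of distributions on $k\ge2$ labels, and let $\mathbb H(P)=-\sum_up_u\log p_u$. We observe independent IID samples $X^n\sim P$ and $Y^n\sim Q$, and assume no relation between their labels. Logarithms are natural, $x_\pm=\max(\pm x,0)$, and $\Delta a(j)=a(j+1)-a(j)$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Entropy estimation.** Estimating $\mathbb H(P)$ to a small accuracy $\varepsilon$ over $\mathcal P_k$ takes order $k/(\varepsilon\log k)+\log^2k/\varepsilon^2$ samples (Valiant & Valiant, 2017; Jiao et al., 2015; Wu & Yang, 2016). The last two works use polynomial approximation for upper bounds and moment matching for lower bounds. We adapt both techniques.

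**Majorization.** Put
$$F_P(t)=\sum_u\min(p_u,t),\qquad g=F_Q-F_P,\qquad\text{so that }|g(t)|\le kt.$$
Then $P$ majorizes $Q$ if and only if $g\ge0$. Equivalently, every Schur-concave index is at least as large at $Q$ as at $P$ (Marshall et al., 2011). This is the intrinsic diversity ordering of Patil & Taillie (1982). It holds, for example, when $P$ arises from $Q$ by merging labels, by keeping only the most likely labels, or by setting $p_u\propto q_u^{s}$ with $s>1$.

Suppose $\varphi$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$, with $\varphi(0)=0$ and $t\varphi''(t)$ bounded. Then $\varphi(p)=\varphi'(1)p-\int_0^1\min(p,t)\varphi''(t)\,dt$, and hence
$$\sum_u\varphi(q_u)-\sum_u\varphi(p_u)=\int_0^1g(t)\,\big(-t\varphi''(t)\big)\,\frac{dt}t.\tag{1}$$
If a statistic has mean $\sum_u\varphi(p_u)$ plus a constant, we call $-t\varphi''(t)$ its *weight*. Entropy itself has weight $1$.

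**Gap and crossing.** For a pair with $\mathbb H(Q)>\mathbb H(P)$, define
$$\text{gap}=\mathbb H(Q)-\mathbb H(P)=\int_0^1g\,\frac{dt}t,\qquad\text{crossing}=\int_0^1g_-\,\frac{dt}t.$$
The crossing vanishes exactly when $P$ majorizes $Q$. In general, $\min(F_P,F_Q)$ is concave and piecewise linear with integer slopes, so it equals $F_{P'}$ for a distribution $P'$. This $P'$ has the largest entropy among distributions that majorize both $P$ and $Q$, and the crossing equals $\mathbb H(P)-\mathbb H(P')$. It is thus a one-sided version of the distance of Cicalese et al. (2013).

**The ranking problem.** A rule receives the two samples in unknown order and must name the source with larger entropy. Let $n^*(k,\varepsilon,\theta)$ be the least $n$ for which some randomized rule succeeds with probability at least $2/3$ on every pair in $\mathcal P_k$ with gap at least $\varepsilon$ and crossing at most $\theta$. Our target rate is
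$$\nu(k,\varepsilon,\theta)=n_0+\frac{n_1}{\log(2+R)}+\frac{\log^2k}{\varepsilon^2},\tag{2}$$
where
$$n_0=\min\{k^{2/3}\varepsilon^{-4/3},\,k^{3/4}\varepsilon^{-1}\},\qquad n_1=k\min(\theta,\varepsilon)\,\varepsilon^{-2},\qquad R=n_1/n_0.$$
For $\varepsilon\le1$ we have $n_0\ge k^{2/3}/\varepsilon$, and therefore $R\le k^{1/3}$.

**Distribution testing.** The closest earlier problem is entropy equivalence testing (Canonne et al., 2026), which distinguishes $P=Q$ from an entropy gap on a common alphabet. The expression $n_0$ also appears in Hellinger closeness testing (Diakonikolas & Kane, 2016). Those tests compare counts label by label, and their task is to detect a difference. Here the labels cannot be matched, and the task is to find the direction of the difference. The role of $\theta$ resembles that of tolerance in Canonne et al. (2022), who study testing in total variation distance.

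## 3 Entropy ranking via nonnegative weights

An accurate entropy estimator needs a weight close to $1$. By Eq. 1, ranking a majorized pair needs only a nonnegative weight and small fluctuations. The number of distinct labels supplies weight at small probabilities, and the plugin entropy supplies it at large ones. This suggests the score
$$S_0(X^n)=\#\{\text{distinct labels in }X^n\}+\frac{n}{\log(en)}\,\hat{\mathbb H}^{plugin}(X^n).$$

**Theorem 1.** *Let $n\ge2$ and $P,Q\in\mathcal P_k$. If $P$ majorizes $Q$ and the gap is at least $\varepsilon>0$, then*
$$\Pr\big[S_0(Y^n)\le S_0(X^n)\big]\le\exp\Big(-\frac1{2000}\min\Big\{\frac{n^3\varepsilon^4}{k^2},\frac{n\varepsilon^2}{\log^2(en)}\Big\}\Big).$$

*Proof.* Up to an additive constant, $S_0=\sum_ua(N_u)$, where $N_u$ is the count of label $u$ and $a(j)=\mathbf 1\{j\ge1\}-j\log j/\log(en)$. By Jensen's inequality, the second difference of $j\log j$ at $j$ is at least $1/(j+1)$. For $\varphi(t)=\mathbb E\,a(\mathrm{Bin}(n,t))$ we have $\varphi''(t)=n(n-1)\,\mathbb E\,\Delta^2a(\mathrm{Bin}(n-2,t))$. Hence
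$$-t\varphi''(t)\ge n\Big[(n-1)t(1-t)^{n-2}+\frac{1-(1-t)^{n-1}}{\log(en)}\Big]\ge\frac ne\min\Big\{(n-1)t,\frac1{\log(en)}\Big\},$$
using the first summand for $t\le1/(n-1)$ and the second otherwise.

Since $0\le g\le kt$, the range $t\ge\varepsilon/(2k)$ contributes at least $\varepsilon/2$ to $\int g\,dt/t$. By Eq. 1, the mean of $S_0(Y^n)-S_0(X^n)$ is at least
$$\mu=\frac{n\varepsilon}{2e}\min\Big\{\frac{n\varepsilon}{4k},\frac1{\log(en)}\Big\}.$$
We have $|\Delta a(j)|\le1$ for $j<n$, so changing one of the $2n$ observations changes this difference by at most $2$. The inequality of McDiarmid (1989) bounds the probability of falling $\mu$ below the mean by $\exp(-2\mu^2/(2n\cdot2^2))$, which gives the claim. ∎

When the crossing is positive, $g_-$ can outweigh a signal located among rare labels. We then need more weight near zero, at the price of more variance. The best trade-off depends on the pair, while an AUROC requires one score for all pairs. We therefore compute a sequence of statistics and use them as successive digits.

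Let $T_d$ be the Chebyshev polynomial with $T_d(\cos x)=\cos dx$. For integers $A\ge1$, define a polynomial $q_A$ and coefficients $b_{A,i}$ by
$$q_A(\lambda)=\Big[\frac1A\sum_{i=1}^AT_{2i-1}\Big(1-\frac\lambda{6A}\Big)\Big]^3,\qquad\frac{1-q_A(\lambda)}\lambda=\sum_{i\ge0}b_{A,i}\frac{\lambda^i}{i!}.$$
Assume $n\ge4$. Set $m=n/2$, and set $M=\min(m,k)$, or $M=m$ if $k$ is unknown. For a constant $\rho\ge1$, put
$$s_V=\frac{\sqrt M}m,\qquad s_G=\frac{\log M}{\sqrt m},\qquad\eta_A=\rho\,e^{7A}s_V,\qquad L=\lceil\log m\rceil.$$
Let $A_0$ be the least $A\ge1$ with $\eta_A\ge\rho s_G$. Draw $U\sim\mathrm{Unif}[0,1]$ once, to be shared by all samples. Each sample is scored as follows.

1. Draw a fresh $N\sim\mathrm{Poi}(m)$, and let $N_u$ be the counts among the first $\min(N,n)$ items.
2. With $H_i=\sum_{l=1}^i1/l$ and $H_0=0$, compute
$$V_A=\frac1m\sum_u\sum_{i\ge0}b_{A,i}\min(N_u,i+1),\qquad G=\frac1m\sum_u\sum_{0\le i<N_u}(\log m-H_i).$$
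3. For $1\le A\le L$, set $W_A=V_A+G\,\mathbf 1\{A\ge A_0\}$ and $S_A=\lfloor W_A/\eta_A+U\rfloor$.
4. Return $S=(S_L,\dots,S_1)$, ordered lexicographically.

The score takes finitely many values, so it can be encoded as a real number. Each $V_A$ has the form of a support size estimator, in that all frequently seen labels contribute equally. The statistic $G$ is a variant of the estimators of Grassberger (2003). Scanning from the highest variance downward follows the idea of Lepskii (1990).

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $\rho$ and $C_\delta$ with the following property. Let $0<\varepsilon\le1$ and $\theta\ge0$, and let $P,Q\in\mathcal P_k$ have gap at least $\varepsilon$ and crossing at most $\theta$. If $n\ge C_\delta\,\nu(k,\varepsilon,\theta)$, then the score with $M=\min(m,k)$ satisfies*
$$\Pr\big[S(Y^n)>S(X^n)\big]\ge1-\delta.$$
*The same holds for the score with $M=m$, provided that $\varepsilon\ge k^{-1/4}$.*

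*Proof.* By Chebyshev's inequality, truncation in step 1 affects one of the two samples with probability at most $4/n\le\delta/2$. We may therefore take the counts to be independent Poisson variables with means $mp_u$ and $mq_u$.

Let $D_A=W_A(Y^n)-W_A(X^n)$. Lemma 3 provides a level $A^*\le L$ such that $\mathbb ED_A\ge2\eta_{A^*}$ for all $A\ge A^*$. The ranking is correct if $D_{A^*}\ge\eta_{A^*}$ and no higher digit is in the wrong order.

The first condition fails with probability at most $\mathrm{sd}(D_{A^*})/\eta_{A^*}$. For real $x,y$, we have $\Pr[\lfloor y+U\rfloor<\lfloor x+U\rfloor]\le(x-y)_+$. So digit $A>A^*$ is in the wrong order with probability at most $\mathbb E(D_A)_-/\eta_A\le\mathrm{sd}(D_A)/\eta_A$. By Lemma 2, the total is at most
$$\sum_{A\ge1}\frac{2e^{6A}s_V}{\eta_A}+\sum_{A\ge A_0}\frac{Cs_G}{\eta_A}\le\frac C\rho.$$
Choose $\rho$ to make this at most $\delta/2$, and then choose $C_\delta$ as Lemma 3 requires. ∎

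## 4 Assessing optimality via lower bounds

No rule improves on this score by more than a constant factor in the worst case, even if it knows $\varepsilon$ and $\theta$ and examines both samples jointly.

**Theorem 3.** *There are universal constants $k_0$ and $\varepsilon_0>0$ such that, for all $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$ and $\theta\ge0$,*
$$c\,\nu(k,\varepsilon,\theta)\le n^*(k,\varepsilon,\theta)\le C\,\nu(k,\varepsilon,\theta).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, we treat the three terms of Eq. 2 separately. Lemma 6 gives the first. Lemma 7 gives the second when $R\ge3$, and for $R<3$ the second term is at most $5n_0$.

For the third, let $x=\varepsilon/\log(k-1)\le1/4$. Give one label mass $1/2+x$ under $P$ and mass $1/2$ under $Q$, and spread the remaining mass uniformly over the other labels. Then $P$ majorizes $Q$, and the gap is at least $x\log(k-1)=\varepsilon$. The Kullback–Leibler divergence between the two orders of presentation is $nx\log\frac{1+2x}{1-2x}\le8nx^2$. By Pinsker's inequality, success probability $2/3$ requires $n\ge1/(36x^2)$. ∎

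For $\theta\ge\varepsilon$ we have $k^{1/4}\le R\le k^{1/3}$, and $\nu$ reduces to the estimation rate. For a fixed $\varepsilon\le\varepsilon_0$, the theorem reads as follows.

| Crossing $\theta$ | Order of $n^*$ |
|---|---|
| $O(k^{-1/3})$, including $0$ | $k^{2/3}$ |
| $k^{-\gamma}$, with $0<\gamma<1/3$ fixed | $k^{1-\gamma}/\log k$ |
| a positive constant, or unrestricted | $k/\log k$ |

## 5 Applications

**LLM predictive uncertainty quantification.** Let $P$ and $Q$ be the distributions over meanings for a random correctly answered prompt and a random incorrectly answered one, each with at most $k$ meanings. In the absence of ties, the AUROC of the true entropy is $\Pr[\mathbb H(Q)>\mathbb H(P)]$.

The score $S$ does not depend on the pair, so Theorem 2 applies conditionally on $(P,Q)$. Averaged over $U$, the AUROC of $S$ falls short of that of the true entropy by at most
$$\delta+\Pr\big[\mathbb H(Q)>\mathbb H(P)\ \text{ and }\ n<C_\delta\,\nu\big(k,\min(\text{gap},1),\text{crossing}\big)\big].$$
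In particular, majorized pairs with a fixed gap are ranked reliably for $k$ up to order $n^{3/2}$. This reaches far into the "support-risky" regime of McCabe & Huang (2026), which begins at $k$ of order $n\log n$.

**Biodiversity comparison.** Let $K_j(P)=\sum_u(1-(1-p_u)^j)$ be the expected number of species among $j$ individuals. Ecologists often ask whether two such accumulation curves intersect (Lande et al., 2000). Majorization implies $K_j(Q)\ge K_j(P)$ for all $j$, but this weaker condition does not give the same saving.

**Proposition 1.** *For every $\gamma\in(0,1)$ there is $\varepsilon_\gamma>0$ such that the following holds for all large $k$. Ranking with probability $2/3$ all pairs in $\mathcal P_k$ that have gap at least $\varepsilon_\gamma$ and satisfy $K_j(Q)\ge K_j(P)$ for every $j$ requires more than $k^{1-\gamma}$ samples.*

*Proof.* We use Lemma 4 and the notation of Appendix A.2. Fix an integer $d\ge\max(2,1/\gamma)$. Put $n=\lfloor k^{1-\gamma}\rfloor$, $r=\lfloor k/2^{d+2}\rfloor$ and $a=\kappa n/k$, with $\kappa=\kappa(d)\in(0,1)$ small. Let
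$$\sigma=r\sum_{i=1}^d(-1)^{i+1}\binom di\delta_{ia}.$$
Suppose $f(0)=0$ and $f$ is continuous on $[0,da]$ and smooth inside. The mean value theorem for finite differences gives $\int f\,d\sigma=(-1)^{d+1}ra^df^{(d)}(\xi)$ for some $\xi\in(0,da)$.

Thus $\int\lambda\,d\sigma=0$, and Eq. 4 gives $\|\sigma\|\le r(3a)^de^{da}=O_d(1)$. Also $\int\lambda e^{3\lambda}d|\sigma|=O_d(\kappa n)$. So Lemma 4 applies for small $\kappa$ and large $k$.

Taking $f(\lambda)=1-(1-\lambda/\Lambda)^j$ shows that every completion of $\sigma$ has $K_j(Q)\ge K_j(P)$. Taking $f(\lambda)=-\lambda\log\lambda$ shows that its gap is at least $ra\,d^{1-d}/(4n)$, which is bounded below by a positive constant depending only on $d$. ∎

## 6 Discussion

### 6.1 Conclusion

The cost of ranking by entropy depends on how much measures of uncertainty disagree about the pair. When they all agree, a biased score with nonnegative weight preserves the order, and order $k^{2/3}$ samples suffice at a fixed gap. Higher-order corrections for unseen labels become useful as the crossing grows, where they supply the logarithmic factor in Eq. 2.

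### 6.2 Limitations and future work

Our constants are not optimized, and we report no experiments. The theorems show that estimation accuracy and ranking accuracy can diverge, but they do not establish the cause of any particular finding at $n=10$. Whether LLM answer distributions typically have small crossing is an empirical question. We assume exactly observed labels and, in Theorems 2 and 3, a fixed error probability. We leave open whether one score can attain Eq. 2 without a bound on $k$ when $\varepsilon<k^{-1/4}$.

## A Auxiliary results

We use two standard facts about $N\sim\mathrm{Poi}(\lambda)$ and sequences $a$ of at most exponential growth. First, $\frac d{d\lambda}\mathbb E\,a(N)=\mathbb E\,\Delta a(N)$. Second, the Poisson Poincaré inequality states that $\mathrm{Var}\,a(N)\le\lambda\,\mathbb E(\Delta a(N))^2$ (Klaassen, 1985).

### A.1 Results supporting the upper bound

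**Lemma 1.** *Let $w_A(\lambda)=e^{-\lambda}(1-q_A(\lambda))$. Then:*

*(a) $0\le w_A\le2$ on $[0,\infty)$;*

*(b) $w_A(\lambda)\ge\min(A\lambda,1)/60$ on $[0,1]$;*

*(c) $\int_0^\infty e^{-\lambda}|q_A(\lambda)|\,d\lambda\le5/A$;*

*(d) $\sum_i(i+1)|b_{A,i}|\le e^{6A}$.*

*Proof.* Write $q_A=v^3$ and $z=\lambda/(6A)$. For $z\le2$, put $1-z=\cos x$ with $x\in[0,\pi]$. Then
$$v=\frac1A\sum_{i=1}^A\cos((2i-1)x)=\frac{\sin2Ax}{2A\sin x}\in[-1,1].$$
For $z>2$, each odd $T_d(1-z)$ is negative, with magnitude at most $(2(z-1))^d\le e^{dz/2}$. Hence $-e^{\lambda/2}\le q_A\le1$ for all $\lambda\ge0$, which gives (a).

For (b), note that $x\le\pi/2$ and $1-v^3\ge\frac34(1-v)$. If $2Ax>\pi$, then $2A\sin x\ge2$ and $v\le1/2$. Otherwise, use $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$, together with $\frac1A\sum_i(2i-1)^2\ge A^2$ and $x^2\ge2z$. These give $1-v\ge2A\lambda/(3\pi^2)$. Multiplying by $3/(4e)$ gives (b) in both cases.

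For $z\le1$ we have $\sin^2x\ge z$, so $|q_A|\le\min\{1,(2A\lambda/3)^{-3/2}\}$. The integral in (c) is therefore at most $9/(2A)+2e^{-3A}\le5/A$.

Finally, $(i+1)b_{A,i}=-q_A^{(i+1)}(0)$. Since $2T_dT_{d'}=T_{d+d'}+T_{|d-d'|}$, the polynomial $q_A$ is an average of polynomials $T_d(1-z)$ with $d\le6A$. Moreover,
$$|T_d^{(j)}(1)|=\Big|\prod_{0\le i<j}\frac{d^2-i^2}{2i+1}\Big|\le\frac{d^{2j}}{j!}.$$
Thus $|q_A^{(j)}(0)|\le(6A)^j/j!$, and summing gives (d). ∎

**Lemma 2.** *Let the counts $N_u\sim\mathrm{Poi}(mp_u)$ be independent. With $\lambda=mt$, the statistics $V_A$ and $G$ have weights $w_A(\lambda)$ and $1-e^{-\lambda}$. Moreover, $\mathrm{sd}(V_A)\le e^{6A}s_V$ and $\mathrm{sd}(G)\le Cs_G$.*

*Proof.* A statistic $\frac1m\sum_ua(N_u)$ has weight $-\lambda\,\mathbb E\,\Delta^2a(N)$. For $V_A$ we have $\Delta^2a(j)=-b_{A,j}$, and for $G$ we have $\Delta^2a(j)=-1/(j+1)$. This gives the weights.

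By Lemma 1(d), each observed label contributes at most $e^{6A}/m$ to $V_A$ in absolute value. Unobserved labels contribute nothing. The expected number of observed labels is at most $M$, so independence gives $\mathrm{Var}\,V_A\le e^{12A}M/m^2$.

For $G$, the Poincaré inequality gives
$$\mathrm{Var}\,G\le\frac1m\sum_up_u\,\mathbb E(\log m-H_{N_u})^2.$$
It also gives $\mathrm{Var}\,H_N\le\lambda\,\mathbb E(N+1)^{-1}\le1$. The mean $\mathbb EH_N=\int_0^\lambda(1-e^{-x})\,dx/x$ is within $1$ of $\log\max(\lambda,1)$. Therefore
$$\mathrm{Var}\,G\le\frac Cm\Big(1+\sum_up_u\log^2\min(m,1/p_u)\Big).$$
The sum is at most $\log^2m$. Splitting it at $p_u=k^{-2}$ shows that it is also at most $C\log^2k$. ∎

**Lemma 3.** *Consider either version of the score under the assumptions of Theorem 2, with independent Poisson counts. Suppose $m\ge B\nu(k,\varepsilon,\theta)$, where $B$ is large enough in terms of $\rho$. Then there is $1\le A^*\le L$ such that $\mathbb ED_A\ge2\eta_{A^*}$ for all $A\ge A^*$.*

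*Proof.* We first verify that
$$\frac{m\varepsilon^2}{ks_V}\ge\frac m{n_0},\qquad\frac\varepsilon{s_V}\ge\sqrt B\,k^{1/4},\qquad s_G\le2B^{-1/4}\varepsilon.\tag{3}$$
If $M=\min(m,k)$, the first ratio equals $\max\{m^{3/2}\varepsilon^2/k,\ m^2\varepsilon^2/k^{3/2}\}$, which is at least $m/n_0\ge B$. Multiplying it by $k/\sqrt M\ge\sqrt k$ gives $(\varepsilon/s_V)^2$, which proves the second bound. The third follows from $m\ge B\log^2k/\varepsilon^2$.

If $M=m$ and $\varepsilon\ge k^{-1/4}$, then $n_0=k^{2/3}\varepsilon^{-4/3}$, and the first ratio is $(m/n_0)^{3/2}$. Also $(\varepsilon/s_V)^2=m\varepsilon^2\ge B\sqrt k$. Finally, $m\ge B\varepsilon^{-4}$ and $s_G\le2m^{-1/4}$. This proves Eq. 3.

Since $s_V\le2s_G$, the definition of $A_0$ gives $\eta_{A_0}\le2e^7\rho s_G\le\varepsilon/8$ for large $B$. Each level chosen below has $\eta_{A^*}\le1<\eta_L$, so $A^*\le L$. By Lemmas 1 and 2, every $W_A$ has weight in $[0,3]$. The negative part of $g$ therefore lowers $\mathbb ED_A$ by at most $3\theta$. Set $c_1=1/960$.

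**Case 1: $\theta\ge c_1\varepsilon/6$.** Since $R\le k^{1/3}$, we have $m\ge cBk/(\varepsilon\log k)$. For $A\ge A_0$, the weight of $W_A$ is $1-e^{-\lambda}q_A(\lambda)$. Lemma 1(c) and $|g|\le kt$ give
$$\mathbb ED_A\ge\varepsilon-\frac{5k}{mA}.$$
Let $A^*\ge A_0$ be the largest level with $\eta_{A^*}\le\varepsilon/4$. By maximality and Eq. 3, $e^{7A^*}\ge k^{1/4}$ for large $B$, so $A^*\ge(\log k)/28$. Hence $\mathbb ED_A\ge\varepsilon/2\ge2\eta_{A^*}$ for all $A\ge A^*$.

**Case 2: $\theta<c_1\varepsilon/6$ and $\int_{1/m}^1g_+\,dt/t\ge\varepsilon/2$.** For $A\ge A_0$,
$$\mathbb ED_A\ge(1-e^{-1})\frac\varepsilon2-3\theta\ge\frac\varepsilon4.$$
Take $A^*=A_0$.

**Case 3: neither of the above.** Since $\int_0^1g_+\,dt/t\ge\varepsilon$, the range $t\le1/m$ contributes at least $\varepsilon/2$ to this integral. At most $\varepsilon/4$ comes from $t\le\varepsilon/(4k)$. Lemma 1(b) now gives, for every $A$,
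$$\mathbb ED_A\ge c_1\min\Big(\varepsilon,\frac{Am\varepsilon^2}k\Big)-3\theta.$$
Let $A^*$ be the largest level with $\eta_{A^*}\le\frac{c_1}4\min(\varepsilon,m\varepsilon^2/k)$. By Eq. 3, it exists for large $B$ and satisfies
$$e^{7(A^*+1)}>\frac{c_1}{4\rho}\min\Big(\frac m{n_0},\ \sqrt B\,k^{1/4}\Big).$$
Here $m/n_0\ge B(1+R/\log(2+R))\ge cB\sqrt{2+R}$, and $k^{1/4}\ge c\sqrt{2+R}$. For large $B$, it follows that $A^*\ge\log(2+R)/14$, and so $A^*m\ge Bn_1/14\ge6n_1/c_1$.

As $n_1=k\theta/\varepsilon^2$ and $\theta<c_1\varepsilon/6$, we obtain $3\theta\le\frac{c_1}2\min(\varepsilon,A^*m\varepsilon^2/k)$. For all $A\ge A^*$, therefore,
$$\mathbb ED_A\ge\frac{c_1}2\min\Big(\varepsilon,\frac{m\varepsilon^2}k\Big)\ge2\eta_{A^*}.\qquad∎$$

### A.2 Results supporting the lower bound

In this subsection, $M=\min(n,k)$. For a finitely supported signed measure $\sigma$ on $(0,\infty)$, define
$$\Gamma_\sigma(t)=\int\min(\lambda,t)\,d\sigma(\lambda),\qquad\|\sigma\|=\sum_{j\ge1}2^j\Big|\int\frac{e^{-\lambda}\lambda^j}{j!}\,d\sigma(\lambda)\Big|.$$
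Let $f(\lambda)=\mathbb E\,b(\mathrm{Poi}(\lambda))$, where $b(0)=0$ and $b(j)=\pm2^j$ has the sign of the $j$th integral. Since $|\Delta^db(j)|\le3^d2^j$,
$$\|\sigma\|=\int f\,d\sigma,\qquad f(0)=0,\qquad|f^{(d)}(\lambda)|\le3^de^\lambda.\tag{4}$$

Now suppose that $\sigma$ is integer-valued and $\int\lambda\,d\sigma=0$. Its negative and positive parts are multisets $\alpha$ and $\beta$ with equal sums. A *completion* of $\sigma$ is a pair $(P,Q)$ obtained in three steps:

1. Adjoin a common multiset $\omega$ of positive numbers, such that $\omega\cup\alpha$ and $\omega\cup\beta$ each have at most $k$ entries and sum $\Lambda\in[2n,4n]$.
2. Divide both by $\Lambda$, giving $P$ and $Q$ respectively.
3. Label each distribution arbitrarily.

A completion has $g(t)=\Gamma_\sigma(\Lambda t)/\Lambda$, so
$$\text{gap}=\frac1\Lambda\int_0^\infty\Gamma_\sigma\,\frac{dt}t,\qquad\text{crossing}=\frac1\Lambda\int_0^\infty(\Gamma_\sigma)_-\,\frac{dt}t.\tag{5}$$

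The next lemma hides $\sigma$ behind labels common to both distributions, a device from Batu et al. (2000) and Valiant (2011).

**Lemma 4.** *Let $M$ exceed a universal constant. Suppose $\sigma$ is integer-valued, with $\int\lambda\,d\sigma=0$ and*
$$\int d|\sigma|\le\frac k4,\qquad\|\sigma\|\le\frac{\sqrt M}{200},\qquad\int\lambda e^{3\lambda}\,d|\sigma|\le\frac M{200^2}.$$
*Then no rule with $n$ samples from each source identifies $Q$ with probability at least $2/3$ on every completion of $\sigma$.*

*Proof.* Let $\omega$ consist of one entry $2n$ and the points of a Poisson process with intensity $\frac M4e^{-\lambda}d\lambda$. The number of points and their sum both have mean $M/4$ and variance at most $M/2$. With probability at least $0.99$, both are at most $M/2$, and then $\omega$ yields a completion.

In each of two experiments, give every entry $\lambda$ an independent $\mathrm{Poi}(\lambda)$ count. Record the fingerprint, that is, the number $\Phi_j$ of entries with count $j$ for each $j\ge1$. We compare the orders $(\omega\cup\alpha,\omega\cup\beta)$ and $(\omega\cup\beta,\omega\cup\alpha)$.

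By Poisson marking, the numbers of process points with counts $(j,0)$ and $(0,j)$ are independent Poisson variables with mean $\mu_j=M3^{-j}/12$. They are also independent of all other contributions to the fingerprints. Condition on those contributions, including $\Phi(\alpha)$ and $\Phi(\beta)$. For each $j$, the two orders then differ by shifting two of these Poisson variables by $\pm(\Phi_j(\alpha)-\Phi_j(\beta))$.

A unit shift of $N\sim\mathrm{Poi}(\mu)$ has total variation distance $\frac12\mathbb E|N/\mu-1|\le1/(2\sqrt\mu)$ from $N$. The distance between the two orders is thus at most
$$\sqrt{12/M}\,\sum_{j\ge1}3^{j/2}\,\mathbb E|\Phi_j(\alpha)-\Phi_j(\beta)|.$$
Bound each expectation by the absolute mean plus the standard deviation. The means contribute at most $\|\sigma\|$ to the sum. The variances are at most $v_j=\int e^{-\lambda}\lambda^j/j!\,d|\sigma|$, and by Cauchy–Schwarz,
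$$\sum_{j\ge1}3^{j/2}\sqrt{v_j}\le\Big(3\sum_{j\ge1}4^jv_j\Big)^{1/2}\le\Big(12\int\lambda e^{3\lambda}\,d|\sigma|\Big)^{1/2}.$$
The distance is therefore at most $(\sqrt{12}+12)/200<0.08$. No test based on the fingerprints has average success above $0.54$.

Suppose a rule as in the statement existed. From each fingerprint, generate a uniformly random sequence over $k$ labels with that fingerprint, and pass its first $n$ items to the rule. With probability at least $0.98$, $\omega$ yields a completion and both sequences are long enough. Conditionally on $\omega$ and the lengths, these are IID samples from independent random relabelings of $P$ and $Q$. The resulting test succeeds with probability at least $0.98\cdot\frac23>0.54$, a contradiction. ∎

The measure $\tau=2\delta_a-\delta_{2a}$ splits one label into two halves. It satisfies
$$\Gamma_\tau\ge0,\qquad\int_0^\infty\Gamma_\tau\,\frac{dt}t=2a\log2,\qquad\Big|\int f\,d\tau\Big|\le a^2\max_{[0,2a]}|f''|\quad\text{if }f(0)=0.\tag{6}$$
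We next cancel its effect on the fingerprint while introducing little crossing.

**Lemma 5.** *Let $J\ge1$ be an integer, $h=1/(20J)$, $Z=\{2h\}\cup\{i^2h:1\le i\le J\}$ and $0<a\le h/2$. There is a signed measure $\zeta=\sum_{z\in Z}c_z\delta_z$ such that*
$$\int\lambda\,d\zeta=0,\qquad|c_z|\le C\frac{a^2}{z^2}e^{-10z},\qquad\int_0^\infty|\Gamma_\zeta|\,\frac{dt}t\le Ca^2J,\qquad\|\tau+\zeta\|\le Ca^2e^{-J}.$$

*Proof.* Let $If$ be the polynomial interpolating $f$ on $\{0\}\cup Z$. Its basis polynomial at $z\in Z$ is
$$\ell_z(x)=\frac{x\,\pi_z(x)}{z\,\pi_z(z)},\qquad\pi_z(x)=\prod_{y\in Z\setminus\{z\}}\Big(1-\frac xy\Big).$$
Set $c_z=-\int\ell_z\,d\tau$. Whenever $f(0)=0$, we then have $\int f\,d(\tau+\zeta)=\int(f-If)\,d\tau$. Taking $f(x)=x$ proves the first claim.

On $[0,h]$ every factor $1-x/y$ lies in $[0,1]$, and $\sum_{y\in Z}1/y\le2.2/h$. So for any product $\pi$ of distinct such factors, $x\pi(x)$ and its first two derivatives are bounded by $10/h$ on $[0,h]$. For $z=i^2h$,
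$$|\pi_z(z)|=\Big|1-\frac{i^2}2\Big|\,\frac{(J-i)!\,(J+i)!}{2\,(J!)^2}\ge\frac{i^2}8\prod_{l=1}^i\Big(1-\frac i{J+l}\Big)^{-1}\ge\frac{i^2}8e^{i^2/(2J)}=\frac z{8h}e^{10z}.$$
For $z=2h$, we have $|\pi_z(z)|\ge\prod_{i\ge2}(1-2/i^2)>0$ and $10z\le1$, so the same bound holds up to a constant. Eq. 6 now gives the second claim.

For $t\le h$ we have $|\Gamma_\zeta(t)|\le t\sum_z|c_z|$. For $t>h$ we use $\Gamma_\zeta(t)=-\sum_zc_z(z-t)_+$. Together these give the third claim:
$$\int_0^\infty|\Gamma_\zeta|\,\frac{dt}t\le\sum_z|c_z|\Big(h+z\log\frac zh\Big)\le\frac{Ca^2}h.$$

For the last claim, take $f$ from Eq. 4 for the measure $\tau+\zeta$. In terms of divided differences,
$$(f-If)(x)=\pm\Big(\prod_{y\in Z}y\Big)\;x\prod_{y\in Z}\Big(1-\frac xy\Big)\;f[0,Z,x],\qquad\prod_{y\in Z}y=2h^{J+1}(J!)^2.$$
For $x\in[0,h]$ and $i\le2$, the $i$th derivative of $f[0,Z,x]$ equals $i!\,f^{(J+2+i)}(\xi)/(J+2+i)!$ for some $\xi\in[0,J/10]$. It is thus bounded by $3^{J+4}e^{J/10}/J!$. By Eq. 6,
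$$\|\tau+\zeta\|\le Ca^2h^JJ!\,(3e^{1/10})^J\le Ca^2(3e^{1/10}/20)^J\le Ca^2e^{-J}.\qquad∎$$

In the last two lemmas, set $r=\lfloor\kappa k\rfloor$ and $a=4n\varepsilon/r$. We choose universal constants in the following order: first $\kappa$ and $\varepsilon_0$ small, then $c_*$ small in terms of $\kappa$, and then $k_0$ large. If $\varepsilon\le\varepsilon_0$ and $a\le1$, then with $x=n/n_0$,
$$ra\le\max(4\varepsilon_0,\kappa)\,M,\qquad ra^2\le\frac{32\,n^2\varepsilon^2}{\kappa k}\le\frac{32}\kappa\max(x^{3/2},x^2)\,\sqrt M.\tag{7}$$

**Lemma 6.** *For $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$ and $\theta\ge0$, we have $n^*(k,\varepsilon,\theta)\ge c_*n_0$.*

*Proof.* Take $n=\lfloor c_*n_0\rfloor$ and $\sigma=r\tau$. Then $M\ge c_*k^{2/3}/2$ and $a\le4k^{3/4}/r\le1$. By Eqs. 4 and 6,
$$\int d|\sigma|=3r,\qquad\|\sigma\|\le Cra^2,\qquad\int\lambda e^{3\lambda}\,d|\sigma|\le Cra.$$
Eq. 7 with $x\le c_*$ shows that Lemma 4 applies. By Eqs. 5 and 6, every completion has crossing $0$ and gap at least $2ra\log2/(4n)\ge\varepsilon$. Hence $n^*>n$. ∎

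**Lemma 7.** *For $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$ and $R\ge3$, we have $n^*(k,\varepsilon,\theta)\ge c_*n_1/(3\log R)$.*

*Proof.* Put $\theta'=\min(\theta,\varepsilon)$, $J=\lceil2\log R\rceil$ and $n=\lfloor c_*n_1/J\rfloor$. Then $J\le\min(3\log R,\log k)$ and $n\ge c_*n_0/2$. Since $n_0\varepsilon\ge k^{2/3}$,
$$M\ge\frac{c_*}2k^{2/3},\qquad n\theta'=\frac{nn_1\varepsilon^2}k\ge\frac{c_*}2k^{1/3}.\tag{8}$$
The definitions, together with Eq. 7 and $x\le c_*R$, give
$$aJ\le\frac{8c_*}\kappa\cdot\frac{\theta'}\varepsilon,\qquad ra^2J\le\frac{32c_*}\kappa\,n\theta',\qquad ra^2e^{-J}\le\frac{32c_*}\kappa\sqrt M.\tag{9}$$
In particular $a\le1/(40J)$, so Lemma 5 provides $\zeta$.

Round each $rc_z$ to an integer. This changes the first moment by at most $(J+1)J/10$. If it changes, restore it with $J+1$ unit atoms of the appropriate sign at a common point of $(0,J/10]$. We obtain an integer-valued measure
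$$\sigma=r\tau+r\zeta+\chi,$$
where $\chi$ is supported in $(0,J/10]$ and satisfies $\int d|\chi|\le2J+2$ and $\int\lambda\,d\chi=0$. By Lemma 5 and $J\le\log k$,
$$\int d|\sigma|\le Cr+2J+2,\qquad\|\sigma\|\le Cra^2e^{-J}+k^{1/5},\qquad\int\lambda e^{3\lambda}\,d|\sigma|\le Cra+k^{2/5}.$$
Eqs. 7–9 show that Lemma 4 applies.

Finally, $|\Gamma_\chi(t)|\le(2J+2)t$, and $\Gamma_\chi(t)=0$ for $t\ge J/10$. By Lemma 5 and Eqs. 8 and 9,
$$\int_0^\infty|\Gamma_\sigma-r\Gamma_\tau|\,\frac{dt}t\le Cra^2J+\log^2k\le n\theta'.$$
By Eqs. 5 and 6, every completion has crossing at most $n\theta'/(2n)\le\theta$ and gap at least $(8n\varepsilon\log2-n\varepsilon)/(4n)\ge\varepsilon$. Hence $n^*>n$, and so $n^*\ge c_*n_1/J$. ∎
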